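\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\Large\bf Minimax risk of blind functional deconvolution\\ over an arbitrary class of kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of two variables is to be recovered from its noisy convolution with an unknown kernel, which is itself observed in noise of at most the same order. We characterize the minimax risk, up to logarithmic factors, for \emph{every} bounded class of kernels and every convex symmetric class of signals with a little regularity. The blind problem is as hard as the worst non-blind problem whose kernel is the root mean square of a posterior mean of the true kernel. One estimator attains this risk over polynomially many kernel classes at once. It follows that an unknown kernel costs at most a logarithmic factor over any convex class, and that a class without regularity across profiles is as hard as its convex hull. For kernels with unknown H\"older time delays we compute the minimax exponent, which has two phase transitions.
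\end{abstract}

\section{Introduction.}
Let $f$ and $g$ be unknown real functions on $U=[0,1]^2$, periodic in the first variable, and write $(f*g)(t,u)=\int_0^1f(x,u)g(t-x,u)\,dx$. The task is to estimate $f$ from
\begin{equation}\label{model}
y=f*g+\eps z^{(1)},\qquad g^\delta=g+\delta z^{(2)},
\end{equation}
where $z^{(1)}$ and $z^{(2)}$ are independent Gaussian white noises on $U$. In seismic inversion, $t$ is time, $u$ labels a profile, and each profile has its own source wavelet $g(\cdot,u)$. When both functions are sampled on one grid with fixed error variances, $\delta$ and $\eps$ are of the same order. We work throughout with $\delta=O(\eps)$.

Functional deconvolution with a known kernel was introduced by Pensky and Sapatinas (2009), and its anisotropic version by Benhaddou, Pensky and Picard (2013). Inverse problems with a noisy operator were studied by Efromovich and Koltchinskii (2001), Cavalier and Hengartner (2005), Hoffmann and Reiss (2008), and Delattre, Hoffmann, Picard and Vareschi (2012). Each of these four papers treats a particular kind of operator, such as a diagonal, block diagonal or elliptic one, and for $\delta\le\eps$ essentially recovers the rate of the known operator. Benhaddou and Liu (2018) proposed model \eqref{model} and stated the same conclusion, assuming only that the functional Fourier coefficients of the kernel satisfy $|g_m(u)|\asymp|m|^{-\nu}$.

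The question behind this literature is what must be known about a kernel for a noisy copy to be as good as the original, and what is lost otherwise. In model \eqref{model} the size of $g_m(u)$ cannot answer it. The observed coefficient $g^\delta_m(u)$ contains a white noise in $u$, so one cannot divide by it, and a large coefficient with a rapidly turning phase is invisible. The accuracy with which $g$ can be estimated does not answer it either: we shall see classes over which $g$ cannot be estimated consistently and yet the rate for $f$ is unchanged.

This paper answers the question for all bounded kernel classes. For a prior $\Pi$ on the class, define the \emph{effective kernel} $\lambda=\lambda^{\Pi,\delta}$ through its Fourier coefficients
\begin{equation}\label{eff}
\lambda_m(u)=\Big(\EE\,\big|\EE[g_m(u)\mid g^\delta]\big|^2\Big)^{1/2},\qquad g\sim\Pi .
\end{equation}
We prove that, up to logarithmic factors in the risk and in $\delta$,
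\[
\text{blind minimax risk}\ \approx\ \sup_\Pi\ \big\{\text{minimax risk with the known kernel }\lambda^{\Pi,\delta}\big\}.
\]
The blind problem thus separates into a denoising problem that involves only the kernel and an ordinary linear inverse problem. The kernels may have zeros, may decay in any way, and need have no regularity in $u$. The signal class may be a sparse Besov ball. We are not aware of an earlier characterization of this kind for an unrestricted class of kernels.

Replacing a noisy regressor by its conditional mean is familiar as regression calibration (Carroll, Ruppert, Stefanski and Crainiceanu (2006)) and from the theory of optimal instruments (Chamberlain (1987)). The two extremes of \eqref{eff} have also appeared: Willer (2005) studies a random kernel observed exactly, and Bigot and Gadat (2010) use the mean of an unobserved random shift. Two new difficulties arise here. A least favourable prior can make $f$ depend on $g$, and different frequencies can have different least favourable priors. Lemmas \ref{l:instr} and \ref{l:bilin} overcome them. Our proofs borrow the averaging along a Gaussian channel of Eldan (2020) and El Alaoui and Montanari (2022), the chaining of mutual information of Asadi, Abbe and Verd\'u (2018), and the information-theoretic view of minimax risk of Yang and Barron (1999).

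Section 2 constructs the estimator and states the lemmas on which it rests. Section 3 gives the minimax bounds and their consequences. Section 4 evaluates the bounds for unknown time delays. All proofs are in Section 5.

\section{Estimation algorithm}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(U)$. Put $f_m(u)=\int_0^1f(t,u)e^{-2\pi imt}dt$ and $\|f\|_*=\sup_{m,u}|f_m(u)|$. Then $(f*g)_m(u)=f_m(u)g_m(u)$, so $\|f*g\|\le\|f\|_*\|g\|$. For $h$ with $\|h\|_*<\infty$, definition \eqref{eff} gives
\begin{equation}\label{eff2}
\|h*\lambda^{\Pi,\delta}\|^2=\EE\,\big\|h*\EE[g\mid g^\delta]\big\|^2 .
\end{equation}
For a function $\phi$ on $[0,1]$, let $v_2(\phi)$ be the supremum of $\sum_i|\phi(u_i)-\phi(u_{i-1})|^2$ over increasing sequences $(u_i)$.

\medskip\noindent{\bf Assumption A.1.} The kernel belongs to a nonempty set $\cG\subset\{g:\|g\|\le B\}$, and $0<\delta\le\eps$.

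\medskip\noindent{\bf Assumption A.2.} The signal belongs to a nonempty, closed, convex and symmetric set $F\subset L^2(U)$. For some $A\ge1$ and $0<a\le1$, $F$ is contained in the set $\cV$ of real functions satisfying
\begin{equation}\label{V}
\sum_m\Big\{(1+|m|)^{2a}\sup_u|f_m(u)|^2+v_2(f_m)\Big\}\le A^2,\qquad \sup_m|f_m(u)-f_m(v)|\le A|u-v|^a .
\end{equation}

The case $\delta\le C\eps$ reduces to A.1 on multiplying $y$ and $F$ by $C$. Assumption A.2 covers the anisotropic Besov balls
\begin{equation}\label{besov}
B^{s_1,s_2}_{p,q}=\Big\{f:\ \sum_{j,j'}2^{(js_1^*+j's_2^*)q}\Big(\sum_{k,k'}|\langle f,\psi_{j,k}\otimes\eta_{j',k'}\rangle|^p\Big)^{q/p}\le1\Big\},\qquad s_i^*=s_i+\tfrac12-\tfrac1p,
\end{equation}
and their multiples, for $1\le p,q<\infty$, $s_1>(1/p-1/2)_+$ and $s_2>\max\{1/p,1/2\}$. Here $\psi_{j,k}$ are periodized Meyer wavelets and $\eta_{j',k'}$ are periodized $C^1$ Daubechies wavelets. Indeed, $\sum_m(1+|m|)^{2a}\|f_m\|_{H^b}^2$ is bounded on such a ball for some $a>0$ and $b\in(1/2,1)$. Then \eqref{V} follows, after decreasing $a$ if necessary, from Morrey's inequality
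\[
|\phi(u)-\phi(v)|^2\le C|u-v|^{2b-1}\int_u^v\!\!\int_u^v\frac{|\phi(x)-\phi(x')|^2}{|x-x'|^{1+2b}}\,dx\,dx' .
\]

Except in Theorem \ref{t:delay} and its proof, $c$ and $C$ denote positive constants depending only on $A$, $a$ and $B$, and $\eps$ is smaller than such a constant. Set
\begin{equation}\label{par}
L=\ln(1/\eps),\quad K=\lceil C_0L\rceil,\quad \eps_1=C_1K^3\eps,\quad \delta_1=4K\delta,\quad \iota=10^{-3},
\end{equation}
where first $C_0$ and then $C_1$ are chosen large enough.

Given a target $r\ge\eps^4$, put $\rho^2=550Kr$ and define $\hat f$ in three steps.
\begin{enumerate}
\item Split the data into $K$ independent copies with noise levels $\sqrt K\eps$ and $\sqrt K\delta$. For $y$ these are $y+\sqrt K\eps(z_i-\bar z)$, where $z_1,\dots,z_K$ are simulated white noises with average $\bar z$.
\item Apply to each copy an $F$-valued rule that is minimax over $F\times\cG$ for the loss $\II(\|\cdot-f\|>\rho)$. Such a rule exists by fact (F1) of Section 5.
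\item Let $\hat f$ be the first of the $K$ outputs that lies within $2\rho$ of more than half of them, or $0$ if there is none. This is the majority device of Nemirovski and Yudin (1983).
\end{enumerate}

The work lies in finding the targets $r$ for which Step 2 succeeds. In what follows, $\mu$ always denotes a finitely supported probability on $F$, and $\EE_\mu$ is expectation over $h\sim\mu$. With $I$ denoting mutual information, the rate--distortion function of $\mu$ is
\[
\cI_\mu(r)=\inf\big\{I(h;Z):\ h\sim\mu,\ Z\in F,\ \EE\|h-Z\|^2\le r\big\}.
\]

\begin{lemma}\label{l:net}
For $0<\eta\le A$, the set $\cV$ has an $\eta$-net in $\|\cdot\|_*$ of log-cardinality at most $C\eta^{-2}\ln(2A/\eta)$, and an $\eta$-net in $\|\cdot\|$ of log-cardinality at most $C\eta^{-C}$. For every $\mu$, the function with coefficients $(\EE_\mu|h_m(u)|^2)^{1/2}$ belongs to $\cV$.
\end{lemma}

\begin{lemma}\label{l:nec}
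Suppose that some estimator in model \eqref{model} has mean squared error at most $r$ on $F\times\cG$. Put $\delta_0=\delta/\sqrt{1+A^2}$. Then $\cI_\mu(r)\le\eps^{-2}\EE_\mu\|h*\lambda^{\Pi,\delta_0}\|^2$ for every $\mu$ and every prior $\Pi$ on $\cG$.
\end{lemma}

We shall show that nearly the same condition is sufficient. In Lemmas \ref{l:instr}--\ref{l:suff}, the bound $B$ may be replaced by $1/\eps$, and $\cG=\cG_1\cup\dots\cup\cG_J$ with $J\le1/\eps$. The condition is
\begin{equation}\label{hyp}
\cI_\mu(r)\le\eps_1^{-2}\,\EE_\mu\|h*\lambda^{\Pi,\delta_1}\|^2\quad\text{for all $\mu$ and all priors $\Pi$ carried by one of the $\cG_i$.}
\end{equation}
It concerns an average over the data, for one $\mu$ at a time. The next lemma converts it into a property of the realized posterior mean that holds for all $\mu$ at once, so that $\mu$ may be chosen after seeing the data.

\begin{lemma}\label{l:instr}
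Assume \eqref{hyp}, and let $g$ have a finitely supported prior on $\cG$. Let $\cF_0$ be generated by $2K$ independent observations of $g$ at noise level $\delta_1/2$ and by independent simulated noises. For every $\sigma$-field $\cF\supset\cF_0$ there is an event $\Omega\in\cF$ with $\PP(\Omega)\ge1-\eps^5$ on which $\bar g=\EE[g\mid\cF]$ satisfies
\begin{equation}\label{good}
\cI_\mu(r)\le\iota+2^{10}K\eps_1^{-2}\,\EE_\mu\|h*\bar g\|^2\quad\text{for all }\mu .
\end{equation}
\end{lemma}

The following lemma says that, up to constants and an additive logarithmic term, the blind experiment reveals information about $f$ as fast as if the kernel were known and equal to its current posterior mean.

\begin{lemma}\label{l:bilin}
Let $(f,g)$ have any finitely supported joint prior on $F\times\cG$. Let $Z$ take finitely many values, let $\cA$ be a $\sigma$-field, and let $W$ be a cylindrical Brownian motion on $L^2(U)^2$ independent of $(f,g,Z,\cA)$. Let $\cA_s$ be generated by $\cA$ and the path of $\xi_s=s\,(g,f*g)+W_s$ up to time $s$. Put $h_s=\EE[f\mid Z,\cA_s]-\EE[f\mid\cA_s]$. Then, for $T\le\eps^{-2}$,
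\[
\int_0^T\EE\,\big\|h_s*\EE[g\mid\cA_s]\big\|^2ds\le C\big\{I(Z;f,g\mid\cA)+K^3\big\}.
\]
\end{lemma}

\begin{lemma}\label{l:suff}
If $r\ge\eps^4$ and \eqref{hyp} holds, then $\PP(\|\hat f-f\|>3\rho)\le\eps^6$ for all $f\in F$ and $g\in\cG$.
\end{lemma}

\section{Minimax rates of convergence}
Allowing randomized estimators, define the blind, known-kernel and effective risks by
\begin{gather*}
R(\cG;\eps,\delta)=\inf_{\tilde f}\sup_{f\in F,\,g\in\cG}\EE\|\tilde f-f\|^2,\qquad R_0(\gamma;\eps)=R(\{\gamma\};\eps,\eps),\\
\cE(\cG;\eps,\delta)=\sup_\Pi R_0(\lambda^{\Pi,\delta};\eps),
\end{gather*}
where $\Pi$ ranges over the Borel probabilities on $\cG$. The risk $R_0(\gamma;\eps)$ depends only on the moduli $|\gamma_m(u)|$ and is nonincreasing in them. By Jensen's inequality, $\cE$ is therefore nondecreasing in $\delta$. Since $F/x\subset F$ for $x\ge1$,
\begin{equation}\label{scale}
R_0(\gamma;x\eps)\le x^2R_0(\gamma;\eps),\qquad x\ge1 .
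\end{equation}

\begin{theorem}\label{t:low}
Under Assumptions A.1 and A.2,
\[
R(\cG;\eps,\delta)\ge cL^{-7}\,\cE(\cG;\eps,c\delta)-\eps^3 .
\]
\end{theorem}

\begin{theorem}\label{t:up}
Under Assumptions A.1 and A.2,
\[
R(\cG;\eps,\delta)\le CL^{7}\,\cE(\cG;\eps,CL\delta)+\eps^3 .
\]
Moreover, given $J\le1/\eps$ classes $\cG_1,\dots,\cG_J$ satisfying A.1, a single estimator has risk at most $CL^7\cE(\cG_i;\eps,CL\delta)+\eps^3$ on $F\times\cG_i$ for every $i$.
\end{theorem}

\begin{remark}\rm
If $F\ne\{0\}$, a two-point argument shows that all these risks are at least of order $\eps^2$, so the terms $\eps^3$ are negligible. Hence, for every fixed $\cG$, one has $R(\cG;\eps,\eps)=\eps^{2d+o(1)}$ if and only if $\cE(\cG;\eps,\eps)=\eps^{2d+o(1)}$.
\end{remark}

For two large families the supremum over priors can be removed. Call $\cG$ \emph{closed under splicing} if $g\,\II(u\le x)+g'\,\II(u>x)\in\cG$ whenever $g,g'\in\cG$ and $0\le x\le1$. Every class that constrains each profile separately has this property.

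\begin{theorem}\label{t:hull}
Let A.1 and A.2 hold, and let $\bar R(\eps)$ be the supremum of $R_0(\gamma;\eps)$ over the convex hull of $\cG$. Then
\[
R(\cG;\eps,\delta)\le CL^7\bar R(\eps)+\eps^3 .
\]
If $\cG$ is convex or closed under splicing, then also $R(\cG;\eps,\delta)\ge\bar R(\eps)$.
\end{theorem}

\begin{remark}\rm
Over a convex class, not knowing the kernel thus costs at most a logarithmic factor in the worst case, however rough or degenerate the kernels are. Over a class closed under splicing, the cost is that of passing to the convex hull, and it persists for arbitrarily small $\delta>0$.
\end{remark}

\begin{remark}\rm
For $\nu>1/2$, the class $c_1(1+|m|)^{-\nu}\le|g_m(u)|\le c_2(1+|m|)^{-\nu}$ is closed under splicing, and its convex hull contains $0$. No estimator is uniformly consistent over it, so Theorem 2 of Benhaddou and Liu (2018) cannot hold uniformly under this assumption alone. If the lower bound is imposed on $\mathrm{Re}\,g_m(u)$ instead, the class is convex. Theorem \ref{t:hull} then gives the known-kernel rate of Benhaddou et al.\ (2013) up to logarithms, which is the rate that Benhaddou and Liu state. When $c_1<c_2$, the kernel itself cannot be estimated uniformly consistently over this class, by the mixture argument in the proof of Theorem \ref{t:hull}.
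\end{remark}

\begin{remark}\rm
The powers of $L$ have not been optimized. The estimator adapts to the kernel class but uses $F$, and we make no claim about its computational cost. The regime $\delta\gg\eps$ is not characterized here.
\end{remark}

\section{An example: unknown time delays}
Near-surface layers delay each seismic profile by an unknown amount. To model this, fix a known real periodic wavelet $g^0$ with $|g^0_m|\asymp(1+|m|)^{-\nu}$, $\nu>3/2$, and for $0<\beta\le1$ let
\[
\cG_\beta=\big\{g^0(t-\tau(u)):\ |\tau(u)-\tau(v)|\le|u-v|^\beta\big\}.
\]
This class is neither convex nor closed under splicing. All its members have the same moduli $|g_m(u)|$. For $p\ge2$, their known-kernel rate over the ball \eqref{besov} is $(\eps^2)^{d(\nu)}$ up to logarithms, where
\[
d(\nu)=\min\Big\{\frac{2s_1}{2s_1+2\nu+1},\ \frac{2s_2}{2s_2+1}\Big\}.
\]

\begin{theorem}\label{t:delay}
Let $F=B^{s_1,s_2}_{p,q}$ with $p\ge2$, $s_1>0$ and $s_2>1/2$. Put $\nu'=2\nu+1/(2\beta)$. Then $R(\cG_\beta;\eps,\eps)=(\eps^2)^{d_\beta+o(1)}$ as $\eps\to0$, where
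\[
d_\beta=\min\Big\{d(\nu),\ \frac{2s_1+(1/\beta+4-4\nu-2s_1)_+\,d(\nu')}{2+1/\beta}\Big\}.
\]
\end{theorem}

\begin{remark}\rm
When $s_1\le(2\nu+1)s_2$, this reads
\[
d_\beta=\begin{cases}
\dfrac{2s_1}{2s_1+2\nu+1}&\text{if }1/\beta\le2s_1+2\nu-1,\\[2ex]
\dfrac{2s_1}{2+1/\beta}&\text{if }2s_1+2\nu-1<1/\beta\le2s_1+4\nu-4,\\[2ex]
\dfrac{2s_1(5+2/\beta)}{(2+1/\beta)(2s_1+4\nu+1+1/\beta)}&\text{if }1/\beta>2s_1+4\nu-4 .
\end{cases}
\]
In the middle range the exponent does not involve $\nu$. The reason is that the effective kernel drops by a power of $\eps$ at the frequency where the delay can no longer be estimated to within a wavelength. In the last range, optimal estimators must recover frequencies beyond that point.
\end{remark}

\section{Proofs}
We use three known facts.

\medskip\noindent{\bf (F1) Minimax theorem} (Le Cam (1986), Chapter 2). Consider a dominated experiment, a compact metric action space, and a bounded loss that is lower semicontinuous in the action. Some randomized rule has maximal risk equal to the supremum of the Bayes risks of finitely supported priors.

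\medskip\noindent{\bf (F2) Information and mean squared error} (Guo, Shamai and Verd\'u (2005); Zakai (2005) in infinite dimension). Let $\vartheta$ be a bounded random element of a separable Hilbert space, and let $\xi_s=s\vartheta+W_s$ with $W$ an independent cylindrical Brownian motion. Then $2I(\vartheta;\xi_{[0,T]})=\int_0^T\EE\|\vartheta-\EE[\vartheta\mid\xi_{[0,s]}]\|^2ds$.

Suppose that $W$ is independent of $(\vartheta,Z,\cA)$, and let $\cA_s$ be generated by $\cA$ and $\xi_{[0,s]}$. Apply (F2) conditionally on $\cA$, then conditionally on $(Z,\cA)$, and subtract. The chain rule and Pythagoras' theorem give
\begin{equation}\label{immse}
\int_0^T\EE\big\|\EE[\vartheta\mid Z,\cA_s]-\EE[\vartheta\mid\cA_s]\big\|^2ds=2I(Z;\xi_{[0,T]}\mid\cA)\le2I(Z;\vartheta\mid\cA).
\end{equation}
By sufficiency, observing $\xi_{[0,T]}$ is equivalent to observing $\vartheta$ at noise level $T^{-1/2}$. We call $T$ the precision. Precisions of independent observations add.

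\medskip\noindent{\bf (F3) Reverse hypercontractivity} (Borell (1982); see Mossel, O'Donnell, Regev, Steif and Sudakov (2006) for the two-function form). If $z$ and $z'$ are jointly Gaussian white noises with correlation $1/2$, then $\PP(z\in D,z'\in D')\ge\PP(z\in D)^2\,\PP(z'\in D')^2$ for all measurable $D,D'$.

\medskip
Throughout, $\eta_k=A2^{-k}$, and $C_0$ is large enough that $\eta_K\le\eps^3$.

\medskip\noindent{\bf Proof of Lemma \ref{l:net}.}
Take a regular grid in $[0,1]$ with $\lceil(A/\eta)^{1/a}\rceil$ steps. For each $m$, scan the grid while holding a value, initially $0$. Whenever $f_m$ differs from the held value by more than $\eta$, reset the held value to the current value of $f_m$. By \eqref{V}, there are at most $A^2/\eta^2$ resets in total, and they occur only for $|m|\le(A/\eta)^{1/a}$. Record the frequency and position of each reset, and its value to accuracy $\eta$. The record determines $f$ to within $3\eta$ in $\|\cdot\|_*$, and there are at most $(2A/\eta)^{C/\eta^2}$ records. Choosing one function per record and rescaling $\eta$ gives the first net.

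The second net follows from $\|f-f'\|^2\le(2n+1)\|f-f'\|_*^2+4A^2n^{-2a}$, valid on $\cV$ for every $n\ge1$. Finally, $q_m=(\EE_\mu|h_m|^2)^{1/2}$ satisfies $\sup_uq_m^2\le\EE_\mu\sup_u|h_m|^2$ and $|q_m(u)-q_m(v)|^2\le\EE_\mu|h_m(u)-h_m(v)|^2$, so it inherits \eqref{V}. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l:nec}.}
Draw $f\sim\mu$ and $g\sim\Pi$ independently, and project the estimator onto $F$. By data processing, $\cI_\mu(r)\le I(f;y,g^\delta)=I(f;y\mid g^\delta)$. Use \eqref{immse} with $\vartheta=f*g$, $Z=f$, $\cA=\sigma(g^\delta)$ and $T=\eps^{-2}$. Dropping the centring can only increase the second moment, so
\[
I(f;y\mid g^\delta)\le\frac12\int_0^T\EE\big\|f*\EE[g\mid f,\cA_s]\big\|^2ds .
\]
Now fix $f$. Since $\|f\|_*\delta/A\le\eps$, one can produce $y$ from a new observation of $g$ at level $\delta/A$, by convolving it with $f$ and adding independent Gaussian noise. This observation and $g^\delta$ together have precision $\delta_0^{-2}$. By Jensen's inequality and \eqref{eff2}, the integrand is at most $\EE_\mu\|h*\lambda^{\Pi,\delta_0}\|^2$. $\Box$

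\medskip\noindent{\bf Proof of Lemma \ref{l:instr}.}
Put $\alpha=\sqrt\iota\,\eps_1$ and $\sigma=\delta_1/2=2K\delta$. To each $\mu$ with $\cI_\mu(r)>\iota$ attach the \emph{weight} $q$ with coefficients
\[
q_m(u)=\big(\iota\,\EE_\mu|h_m(u)|^2/\cI_\mu(r)\big)^{1/2}.
\]
By Lemma \ref{l:net}, $q\in\cV$. Condition \eqref{hyp} says that $\|q*\lambda^{\Pi,\delta_1}\|\ge\alpha$. It suffices to find $\Omega$ on which
\begin{equation}\label{goal}
\|q*\bar g\|\ge\alpha/(32\sqrt K)\quad\text{for every weight }q .
\end{equation}

\underline{Coding the weights}. For $1\le k\le K$, choose $q^{(k)}$ with $\|q^{(k)}-q\|_*\le\eta_k/4$ in a fixed net from Lemma \ref{l:net}. Let $S_k=\{(m,u):|q^{(k)}_m(u)|>3\eta_k/4\}$. Then
\begin{equation}\label{level}
\{q_m(u)>\eta_k\}\subset S_k\subset\{q_m(u)>\eta_k/2\},\qquad q_m(u)^2\le4\sum_{k=1}^K\eta_k^2\,\II_{S_k}(m,u)+\eta_K^2 .
\end{equation}
For $i\le J$, call $\omega=(i,S_1,\dots,S_K)$ a \emph{word} with label $i$, and call $(i,S_1,\dots,S_k)$ its $k$-prefix. The number $N_k$ of $k$-prefixes satisfies $\ln N_k\le CK\eta_k^{-2}$. Let $P_S$ be the orthogonal projection that multiplies $g_m(u)$ by $\II_S(m,u)$.

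\underline{An instrument for each word}. Fix $\omega$ and let $Q=\sum_k\eta_k^2P_{S_k}$. Let $\lambda=\lambda^{\Pi,\delta_1}$ with $\Pi$ carried by $\cG_i$. Since $\eta_K\|\lambda\|\le\alpha/2$, \eqref{level} gives $\langle\lambda,Q\lambda\rangle\ge3\alpha^2/16$.

Consider the problem of choosing $w$ in the weakly compact ball $\|w\|\le1/\eps$, from an observation $x$ of $g\in\cG_i$ at level $2\sigma$, with loss $\langle w,Qw\rangle-2\langle w,Qg\rangle$. The Bayes risk of $\Pi$ is $-\langle\lambda,Q\lambda\rangle$. By (F1) and convexity of the loss, there is a nonrandomized rule $w=w(x)$ with
\[
\sum_k\eta_k^2\,\EE_g\big[2\langle P_{S_k}w,g\rangle-\|P_{S_k}w\|^2\big]\ge3\alpha^2/16\qquad\text{for all }g\in\cG_i .
\]
Let $v_{\omega,k}=P_{S_k}w/\|P_{S_k}w\|$, with $0/0=0$, and let $b_k=\alpha/(4\sqrt K\eta_k)\ge\eps$. The $k$th bracket is at most $\langle v_{\omega,k},g\rangle_+^2$. So for each $g\in\cG_i$ there is a $k$ with $\EE_g\langle v_{\omega,k},g\rangle_+^2\ge3b_k^2$. As $\|g\|\le1/\eps$, this implies
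\begin{equation}\label{active}
\PP_g\big(\langle v_{\omega,k}(x),g\rangle\ge b_k\big)\ge\eps^4 .
\end{equation}
Say that $\omega$ is \emph{active at level $k$} for $g$ if \eqref{active} holds. We have shown that, when $g\in\cG_i$, every word with label $i$ is active at some level.

\underline{Amplification}. From one observation $g+\sigma z$ and simulated white noises $z_1,\dots,z_n$, form the $n$ \emph{candidates} $v_{\omega,k}(g+\sigma z+\sqrt3\sigma z_l)$. Suppose that $\omega$ is active at level $k$. Let $\pi(z)$ be the conditional probability, given $z$, that a candidate $v$ satisfies $\langle v,g\rangle\ge b_k$. The white noise $(z+\sqrt3z_l)/2$ has correlation $1/2$ with $z$. Fact (F3) with $D=\{\pi\le\theta\}$ gives $\theta\,\PP(D)\ge\PP(D)^2\eps^8$, that is, $\PP(\pi\le\theta)\le\theta\eps^{-8}$. Hence all $n$ candidates fail with probability
\begin{equation}\label{amp}
\EE(1-\pi)^n=\int_0^1n(1-\theta)^{n-1}\PP(\pi\le\theta)\,d\theta\le\eps^{-8}/n .
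\end{equation}

\underline{Elimination}. There are too many words to test all their instruments at the coarse levels. We therefore run rounds $k=K,K-1,\dots,1$, each using two fresh observations of $g$. Round $k$ starts with a set $\cW_k$ of words with distinct $k$-prefixes, and $\cW_K$ is the set of all words.
\begin{itemize}
\item From the first observation, form $n_k=\lceil N_k\eps^{-18}\rceil$ level-$k$ candidates for each word of $\cW_k$.
\item \emph{Accept} a candidate if its inner product with the second observation is at least $3b_k/4$. \emph{Delete} every word that has an accepted candidate.
\item Among the remaining words keep one for each $(k-1)$-prefix that occurs. These form $\cW_{k-1}$.
\end{itemize}
Let $\Omega_0$ be the event that, in every round $k$, each word of $\cW_k$ active at level $k$ is deleted and each accepted $v$ satisfies $\langle v,g\rangle\ge b_k/2$. Since $b_k^2/\sigma^2\ge cC_1^2K^3\eta_k^{-2}$, \eqref{amp} and the Gaussian tail bound give
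\[
\PP(\Omega_0^c)\le\sum_{k=1}^K\Big\{N_k\eps^{-8}/n_k+2N_kn_k\,e^{-b_k^2/(32\sigma^2)}\Big\}\le2K\eps^{10}\le\eps^9 .
\]
A word of $\cW_0$ took part in every round without being deleted. On $\Omega_0$ it is therefore active at no level. So on $\Omega_0$ some label is absent from $\cW_0$, namely any $i$ with $g\in\cG_i$.

\underline{Conclusion}. Let $\Omega=\{\PP(\Omega_0^c\mid\cF)\le\eps^4\}$. By Markov's inequality, $\PP(\Omega)\ge1-\eps^5$. The elimination procedure is $\cF$-measurable. Hence, after removing a null set from $\Omega$, two things hold on $\Omega$. Some label $i$ is absent from $\cW_0$, and every $v$ accepted in round $k$ satisfies
\[
\langle v,\bar g\rangle\ge(1-\eps^4)b_k/2-\eps^3\ge b_k/4 .
\]
Take any weight $q$, and let $\omega$ be its word with the absent label $i$. Let $k$ be the smallest index for which $\cW_k$ contains a word with the same $k$-prefix as $\omega$. Then $k\ge1$, and by minimality that word was deleted in round $k$. Its accepted candidate has norm at most one and lies in the range of $P_{S_k}$. By \eqref{level},
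\[
\|q*\bar g\|\ge\tfrac12\eta_k\|P_{S_k}\bar g\|\ge\eta_kb_k/8=\alpha/(32\sqrt K),
\]
which is \eqref{goal}. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l:bilin}.}
Write $D=I(Z;f,g\mid\cA)$ and $\tn{V}^2=\int_0^T\EE\|V_s\|^2ds$, and suppress the index $s$ on processes. Let $X_0=0$. For $1\le k\le K$, let $X_k$ be a point of an $\eta_k$-net of $\cV$, chosen as a function of $f$, with $\|f-X_k\|_*\le\eta_k$. Let $\EE^k$ denote conditional expectation given $(\cA_s,Z,X_0,\dots,X_k)$, and $\bar\EE$ conditional expectation given $\cA_s$. Put $f^k=\EE^kf$, $g^k=\EE^kg$ and $\bar g=\bar\EE g$.

Both $f^k$ and $f^{k+1}$ lie within $\eta_k$ of $X_k$, so $\|f^{k+1}-f^k\|_*\le2\eta_k$. Likewise $\|f-f^K\|_*\le2\eta_K$. Apply \eqref{immse} to the variable $X_{k+1}$, with $\cA$ enlarged by $Z,X_0,\dots,X_k$. Mutual information is at most the log-cardinality of the net, so
\[
\tn{g^{k+1}-g^k}^2\le CK\eta_k^{-2}.
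\]
The sequences $f^k$ and $g^k$ are martingales in $k$, and convolution is bilinear. Therefore $\EE^0[f*g]=f^0*g^0+\Gamma$, where
\[
\Gamma=\sum_{k=0}^{K-1}\EE^0\big[(f^{k+1}-f^k)*(g^{k+1}-g^k)\big]+\EE^0\big[(f-f^K)*(g-g^K)\big].
\]
The preceding bounds give $\tn\Gamma\le CK^{3/2}+4\eta_K\eps^{-1}\sqrt T\le CK^{3/2}$. Now put
\[
V=f^0*\bar g-\bar\EE[f*g]=\big(\EE^0[f*g]-\bar\EE[f*g]\big)-f^0*(g^0-\bar g)-\Gamma .
\]
By \eqref{immse} for $Z$ and the bound $\|f^0\|_*\le A$, we have $\tn V\le(1+A)\sqrt{2D}+CK^{3/2}$. Finally, $h*\bar g=V-\bar\EE V$, so $\tn{h*\bar g}\le\tn V$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l:suff}.}
Suppose that each rule in Step 2 errs by more than $\rho$ with probability at most $1/10$. By Hoeffding's inequality, more than half of the outputs then lie within $\rho$ of $f$, except with probability $e^{-0.32K}\le\eps^6$. In that case $\|\hat f-f\|\le3\rho$. The set $F$ is compact by Lemma \ref{l:net}. So by (F1) it suffices to fix a finitely supported prior for $(f,g)$, and to find a rule based on one copy of the data whose average error probability is at most $1/10$.

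One copy observes $g$ with precision $1/(K\delta^2)$. Spend half of this precision on the $2K$ observations that generate $\cF_0$ in Lemma \ref{l:instr}. Put $T=1/(2K^2\eps^2)$. Since $\delta\le\eps$, the remaining data suffice to generate $\xi_s=s\,(g,f*g)+W_s$ for $s\le KT$. Let $\cF_s$ be generated by $\cF_0$ and $\xi_{[0,s]}$. Let $F_*\subset F$ be an $\eps^2$-net of $F$ in $\|\cdot\|$ that contains $0$ and has $\ln|F_*|\le\eps^{-C}$.

We construct deterministic times $T_n\le nT$ and unobserved variables $Z_n\in F_*$, such that the increments of $W$ after $T_n$ are independent of $(f,g,Z_n,\cF_{T_n})$. Think of $Z_n$ as a hint about $f$. Its size and the error it leaves are
\[
D_n=I(Z_n;f,g\mid\cF_{T_n}),\qquad M_n=\EE\big\|f-\EE[f\mid Z_n,\cF_{T_n}]\big\|^2 .
\]
Each step will roughly halve $D_n$ while adding $O(r)$ to $M_n$. Start with $T_0=0$, and let $Z_0$ be a point of $F_*$ nearest to $f$. Then $D_0\le\eps^{-C}$ and $M_0\le r$.

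Given $T_n$ and $Z_n$, write $h_s=\EE[f\mid Z_n,\cF_s]-\EE[f\mid\cF_s]$ and $\bar g_s=\EE[g\mid\cF_s]$. Lemma \ref{l:bilin} with $\cA=\cF_{T_n}$ gives a deterministic $s\in[T_n,T_n+T]$ such that
\[
\EE\|h_s*\bar g_s\|^2\le C(D_n+K^3)/T .
\]
Set $T_{n+1}=s$, and take $\Omega$ from Lemma \ref{l:instr} with $\cF=\cF_s$. Conditionally on $\cF_s$, the variable $h_s/2$ is a function of $Z_n$ with values in $F$. On $\Omega$, apply \eqref{good} to its conditional law, and round the output to $F_*$. This gives a stochastic matrix that produces $Z_{n+1}$ from $Z_n$ with the following properties. First, $\EE[\|h_s/2-Z_{n+1}\|^2\mid\cF_s]<5r$. Second, under the conditional law, the mutual information between $Z_n$ and $Z_{n+1}$ is less than
\[
2\iota+2^8K\eps_1^{-2}\,\EE\big[\|h_s*\bar g_s\|^2\mid\cF_s\big].
\]
Both inequalities are strict, so we may take the first rational stochastic matrix, in a fixed enumeration, that satisfies them. This choice is $\cF_s$-measurable. Generate $Z_{n+1}$ with fresh randomness on $\Omega$, and put $Z_{n+1}=0$ off $\Omega$.

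By data processing and \eqref{par}, for $C_1$ large,
\[
D_{n+1}\le I(Z_{n+1};Z_n\mid\cF_s)\le2\iota+CC_1^{-2}K^{-3}(D_n+K^3)\le3\iota+D_n/2 .
\]
The residual $f-\EE[f\mid Z_n,\cF_s]$ is orthogonal to $h_s-2Z_{n+1}$, and its second moment is at most $M_n$. Hence
\[
M_{n+1}\le\EE\big\|f-\EE[f\mid\cF_s]-2Z_{n+1}\big\|^2\le M_n+20r+4A^2\eps^5\le M_n+21r .
\]
After $K$ steps, $D_K\le6\iota+2^{-K}D_0\le7\iota$ and $M_K\le22Kr=\rho^2/25$.

The hint is now small enough to be guessed. Write $\EE[f\mid Z_K,\cF_{T_K}]=\Phi(Z_K)$, where the map $\Phi$ depends only on the observations. Draw $Z'$ from the conditional law of $Z_K$ given $\cF_{T_K}$, using fresh randomness. By Pinsker's inequality, replacing $Z_K$ by $Z'$ changes its joint law with $f$ and the observations by at most $\sqrt{D_K/2}<0.06$ in total variation. By Markov's inequality, the rule $\Phi(Z')$ errs by more than $\rho$ with probability at most $0.04+0.06$. $\Box$

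\medskip\noindent{\bf Proof of Theorem \ref{t:low}.}
Let $r=R(\cG;\eps,\delta)+\eps^4$. Fix $\Pi$ and put $\gamma=(\eps_1/\eps)\lambda^{\Pi,\delta_0}$, so that $\|\gamma\|\le1/\eps$. By Lemma \ref{l:nec}, the class $\{\gamma\}$ satisfies \eqref{hyp}. Lemma \ref{l:suff} gives $R_0(\gamma;\eps)\le9\rho^2+4A^2\eps^6\le CKr$. By \eqref{scale},
\[
R_0(\lambda^{\Pi,\delta_0};\eps)=R_0(\gamma;\eps_1)\le CK^7r .
\]
Take the supremum over $\Pi$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:up}.}
Let $r_i=\cE(\cG_i;\eps_1,\delta_1)+\eps^4$ and $\rho_i^2=550Kr_i$, and number the classes so that $r_1\le\dots\le r_J$. Apply Lemma \ref{l:nec} at noise level $\eps_1$ to the one-point classes $\{\lambda^{\Pi,\delta_1}\}$. It shows that $\cG_1\cup\dots\cup\cG_i$ satisfies \eqref{hyp} with $r=r_i$. Let $\hat f_i$ be the corresponding estimator of Section 2.

Following Lepski (1990), let $l$ be the least index such that $\|\hat f_l-\hat f_j\|\le6\rho_j$ for all $j\ge l$. Suppose that $g\in\cG_i$. By Lemma \ref{l:suff}, with probability at least $1-\eps^5$ we have $\|\hat f_j-f\|\le3\rho_j$ for all $j\ge i$. Then $l\le i$ and $\|\hat f_l-f\|\le9\rho_i$. So the risk of $\hat f_l$ is at most $CKr_i+4A^2\eps^5$. By \eqref{scale}, this is at most $CL^7\cE(\cG_i;\eps,\delta_1)+\eps^3$. $\Box$

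\medskip\noindent{\bf Proof of Theorem \ref{t:hull}.}
Let $r=\bar R(\eps_1)+\eps^4$. By Lemma \ref{l:nec}, $\cI_\mu(r)\le\eps_1^{-2}\EE_\mu\|h*\gamma\|^2$ for all $\gamma$ in the convex hull of $\cG$, and by continuity for all $\gamma$ in its closure. Posterior means lie in this closure. Averaging over them and using \eqref{eff2} gives \eqref{hyp}. The upper bound now follows from Lemma \ref{l:suff} and \eqref{scale}.

The lower bound is immediate for convex $\cG$. Let $\cG$ be closed under splicing, and let $\gamma=\sum_ip_ig^i$ be a finite convex combination of its elements. Cut $U$ into $n$ equal strips $U_l$ according to the value of $u$. On each strip independently, set $g=g^i$ with probability $p_i$. Then $g\in\cG$. For $f\in F$, the vectors
\[
\Delta_l=\II_{U_l}\cdot\big(\delta^{-1}(g-\gamma),\ \eps^{-1}f*(g-\gamma)\big)
\]
are independent and centred, and have disjoint supports. They satisfy
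\[
\|\Delta_l\|^2\le e_l:=(\delta^{-2}+A^2\eps^{-2})\sum_i\|\II_{U_l}(g^i-\gamma)\|^2 .
\]
As $n\to\infty$, the sum $\sum_le_l$ stays constant and $\max_le_l\to0$. Let $\Delta_l'$ be independent copies. By Hoeffding's lemma, the $\chi^2$-divergence of the mixture law of the data from the law under $(f,\gamma)$ satisfies
\[
1+\chi^2=\prod_l\EE\exp\langle\Delta_l,\Delta_l'\rangle\le\exp\Big(\tfrac12\sum_le_l^2\Big)\longrightarrow1,
\]
uniformly in $f$. Estimators may be taken $F$-valued, so the loss is bounded. It follows that $R(\cG;\eps,\delta)\ge R_0(\gamma;\eps)$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:delay}.}
Constants may now depend on all fixed parameters. Define $n_*$ by $n_*^{2+1/\beta}=\delta^{-2}$.

\underline{A lower bound on every effective kernel}. We show that, for some $n_0\asymp n_*$ and all priors on $\cG_\beta$,
\begin{equation}\label{lamlow}
\lambda_m(u)^2\ge c\begin{cases}(1+|m|)^{-2\nu},&|m|\le n_0,\\ |m|^{-2\nu'}n_*^{3+1/\beta},&|m|>n_0.\end{cases}
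\end{equation}
By symmetry take $m\ge0$. Fix $u$ and put $\zeta=e^{-2\pi i\tau(u)}$, so that $g_m(u)=g^0_m\zeta^m$. Split $g^\delta$ into independent observations $x'$ and $x''$ at level $\sqrt2\delta$. Average $x'_1(v)/g^0_1$ over an interval of length $n_*^{-1/\beta}$ containing $u$, and normalize the result to a number $\hat\zeta$ of modulus one. The bias and standard deviation of the average are $O(1/n_*)$, so $\EE_g|\hat\zeta-\zeta|\le C/n_*$. We can thus choose $n_0\asymp n_*$ with $\EE_g|\hat\zeta^k-\zeta^k|\le1/4$ for $|k|\le n_0$.

For $m\le n_0$, put $w=\hat\zeta^m$. For $m>n_0$, take an interval $I\ni u$ of length $(16\pi m)^{-1/\beta}$ and put
\[
w=\frac1{n_0}\sum_{k=1}^{n_0}\hat\zeta^{-k}\,\frac1{|I|}\int_I\frac{x''_{m+k}(v)}{g^0_{m+k}}\,dv .
\]
The mean of the $k$th local average is within $1/4$ of $\zeta^{m+k}$. So in both cases $|\EE_gw-\zeta^m|\le1/2$. In the second case, since $\nu>3/2$,
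\[
\EE|w|^2\le1+C\delta^2m^{2\nu+1/\beta}/n_*\le C\delta^2m^{2\nu+1/\beta}/n_* .
\]
As $w$ is a randomized function of $g^\delta$, we have $|g^0_m|/2\le|\EE\,\overline w\,g_m(u)|\le(\EE|w|^2)^{1/2}\lambda_m(u)$. This proves \eqref{lamlow}.

\underline{A matching prior}. Fix a small $\kappa>0$, and put $\Lambda=\delta^{-\kappa}$ and $n_1=\Lambda^2n_*$. For $8n_1\le n\le\delta^{-C}$, we construct a prior with
\begin{equation}\label{lamup}
\lambda_m(u)^2\le C\Lambda^{2+1/\beta}\,n^{-2\nu'}n_*^{3+1/\beta}\qquad\text{for all }|m|\ge n\text{ and all }u .
\end{equation}
Let $\varpi$ be a Schwartz probability density with $\int e^{2\pi ix\theta}\varpi(\theta)d\theta=0$ for $|x|\ge1/4$. Let the $\theta_{bl}$ be independent, with law $\varpi$ conditioned on $[-\Lambda,\Lambda]$. With $n_2=n$, $\ell_b=(4\Lambda/n_b)^{1/\beta}$ and $\phi(x)=(1-|x|)_+$, put
\[
\tau(v)=\sum_{b=1}^2\frac1{n_b}\sum_l\theta_{bl}\,\phi(v/\ell_b-l).
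\]
Each of the two layers has H\"older constant at most $1/2$, so this is a prior on $\cG_\beta$.

Fix $u$ and $|m|\ge n$. In layer $b$, pick a hat function $\phi_b$ with $\phi_b(u)\ge1/2$, and call its coefficient $\theta_b$. Since $\ell_2\le\ell_1/8$, we have $\phi_1\ge1/4$ on the support of $\phi_2$. Reveal all the other coefficients, which can only increase $\lambda_m(u)$. Then $\tau=\tau_0+\Delta$, where $\tau_0$ is known and $\Delta=\theta_1\phi_1/n_1+\theta_2\phi_2/n_2$. The observation is equivalent to $G+z$, where $z$ is white noise and
\[
G_k(v)=\delta^{-1}g^0_ke^{-2\pi ik\tau_0(v)}\big(e^{-2\pi ik\Delta(v)}-1\big).
\]
Because $\sum_kk^2|g^0_k|^2<\infty$,
\begin{equation}\label{Gsmall}
\|G\|^2\le C\delta^{-2}\sum_b\theta_b^2\ell_b/n_b^2\le C\Lambda^{-4}(\theta_1^2+\theta_2^2).
\end{equation}
In particular, $\|G\|^2\le C\Lambda^{-2}$ under the prior.

It remains to bound $\EE|\EE[\psi\mid G+z]|^2$ for $\psi=e^{-2\pi im\Delta(u)}$. We use a moment expansion, as Bandeira, Niles-Weed and Rigollet (2020) do for multi-reference alignment. Let $\PP_0$ be the law of pure noise. Let $D$ and $N$ be the prior averages of $e^{\langle G,z\rangle-\|G\|^2/2}$ and of $\psi e^{\langle G,z\rangle-\|G\|^2/2}$. As $|N|\le D$,
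\[
\EE\big|\EE[\psi\mid G+z]\big|^2=\EE_0\frac{|N|^2}{D}\le2\EE_0|N|^2+\PP_0(D<\tfrac12),\qquad
\EE_0|N|^2=\sum_{j\ge0}\frac{\|\EE\,\psi G^{\otimes j}\|^2}{j!}.
\]
By Jensen's inequality, $\ln D\ge\langle\EE G,z\rangle-C\Lambda^{-2}$, so $\PP_0(D<1/2)\le e^{-c\Lambda^2}$. The terms with $j>j_0$ sum to $O(\Lambda^{-2j_0})$, which is below any prescribed power of $\delta$ for a large constant $j_0$. In the terms with $j\le j_0$ we may remove the truncation of $\theta_1$ and $\theta_2$. The resulting error is smaller than every power of $\delta$, because $\|G\|\le C/\delta$ always and $\varpi$ decays rapidly.

Without truncation, consider the entry $\EE\,\psi\prod_{l\le j}G_{k_l}(v_l)$ and expand the product. By the choice of $\varpi$, the entry vanishes unless some $S\subset\{1,\dots,j\}$ satisfies
\[
\Big|m\phi_b(u)+\sum_{l\in S}k_l\phi_b(v_l)\Big|<n_b/4\qquad\text{for both }b=1\text{ and }b=2 .
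\]
The condition for $b=2$ forces some $l\in S$ to have $\phi_2(v_l)>0$ and $|k_l|\ge n/(4j)$. In particular, the term $j=0$ vanishes. For such an $l$, we have $|G_{k_l}(v_l)|\le Cn^{-\nu}/\delta$, and $v_l$ lies in an interval of length $2\ell_2$. Moreover $\phi_1(v_l)\ge1/4$, so the condition for $b=1$ leaves at most $2n_1+1$ values of $k_l$ once the other variables are fixed. Summing over $S$ and $l$, and using \eqref{Gsmall},
\[
\|\EE\,\psi G^{\otimes j}\|^2\le Cn_1\ell_2n^{-2\nu}\delta^{-2}\,\EE\|G\|^{2j-2}\le Cn_1\ell_2n^{-2\nu}\delta^{-2},\qquad1\le j\le j_0 .
\]
Multiplying by $|g^0_m|^2\le Cn^{-2\nu}$ gives \eqref{lamup}.

\underline{The rate}. Meyer wavelets of level $j$ have frequencies $2^j/3\le|m|\le2^{j+2}/3$. Suppose that $\lambda_j^-\le\lambda_m(u)\le\lambda_j^+$ at these frequencies, with the obvious change for the scaling functions. Let
\[
r^\pm_{j,j'}=\min\big\{2^{-2js_1-2j's_2},\ 2^{j+j'}\eps^2/(\lambda_j^\pm)^2\big\}.
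\]
Then $c\sup_{j,j'}r^+_{j,j'}\le R_0(\lambda;\eps)\le C\sum_{j,j'}r^-_{j,j'}$. The left inequality is Assouad's lemma on the coefficients of one block $(j,j')$. For the right one, either estimate a block without bias or discard it, and use $p\ge2$. The sum is at most $CL^2\sup r^-_{j,j'}+\eps^2$. We also use the elementary identity
\begin{equation}\label{opt}
\sup_{x,x'\ge1}\min\big\{x^{-2s_1}x'^{-2s_2},\ \chi\,x^{2\nu+1}x'\big\}=\min\{1,\chi\}^{d(\nu)},\qquad\chi>0,
\end{equation}
and its version with $\nu'$ in place of $\nu$.

Theorems \ref{t:low} and \ref{t:up} involve only values $\delta=\eps^{1+o(1)}$. By \eqref{lamlow} and \eqref{opt}, the levels whose frequencies are all at most $n_0$ contribute at most $\eps^{2d(\nu)+o(1)}$. For the other levels write $2^j=n_*x$, so that $x\ge c$. By \eqref{lamlow} and \eqref{opt} with $\nu'$, they contribute at most
\begin{equation}\label{high}
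\eps^{o(1)}\,n_*^{-2s_1}\min\big\{1,\ n_*^{2s_1+4\nu-4-1/\beta}\big\}^{d(\nu')} .
\end{equation}
Conversely, a point mass prior gives $\cE\ge c\,\eps^{2d(\nu)}$. Next, take the maximizer $x$ that gives \eqref{high}, choose $j$ with $2^j\asymp\Lambda^2n_*x$ and $2^j\ge24n_1$, and use \eqref{lamup} with $n=2^j/3$. This shows that $\cE$ is at least \eqref{high} divided by $\Lambda^C$, where the exponent $C$ does not depend on $\kappa$. Since $\kappa$ is arbitrary and $n_*=(\eps^2)^{-1/(2+1/\beta)+o(1)}$, we obtain $\cE=(\eps^2)^{d_\beta+o(1)}$. Theorems \ref{t:low} and \ref{t:up} transfer this to $R(\cG_\beta;\eps,\eps)$. $\Box$

\end{document}
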